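\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}

\title{Model Reconstruction from Gradients on a Half Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Milli, Schmidt, Dragan, and Hardt on
reconstructing a two-layer ReLU network from its input gradients. If the $h$
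hidden units have linearly independent, angularly separated weight vectors,
then $O(h\log\frac h\delta)$ queries recover the network with probability
$1-\delta$, and every failure is reported.

Our algorithm bisects a random half circle. Its analysis consists of one
identity for the gradient and one birthday bound. The identity both guides the
search and expresses the network in terms of the answers, so no further
queries are needed to recover signs.
\end{abstract}

\section{Introduction}

A service that explains its predictions by publishing input gradients also
publishes information about its weights. \citet{milli2019} made this concern
precise. They proved that a two-layer ReLU network with $h$ linearly
independent hidden units can be copied exactly after $O(h\log h)$ queries,
whatever the input dimension. Their bound is still a point of reference in the
study of attacks on explanations~\citep{oksuz2026}.

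The idea behind the theorem is easy to describe. When the input crosses the
hyperplane of one hidden unit, the gradient changes by a multiple of that
unit's weight vector, and binary search can locate such a change. Most of the
effort in the original proof goes into three surrounding tasks. The crossings
must be confined to a bounded part of a random line. They must be shown to lie
far apart. Finally, the signs of the recovered vectors must be determined.

In this work, we arrange the search so that the first task disappears, the
second becomes a birthday problem, and the third is settled by a formula.

\subsection{Our contributions}

We prove the guarantee of \citet{milli2019} in full, for a pared-down version
of their algorithm.

\begin{thm}[informal]\label{thm:main}
With high probability, $O(h\log h)$ gradient queries suffice to reconstruct
exactly a two-layer ReLU network whose $h$ weight vectors are linearly
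independent and angularly separated.
\end{thm}

\textbf{Searching a half circle.} We follow the curve $u\cos t+v\sin t$ from a
Gaussian point $u$ to its antipode. Every hyperplane through the origin is
crossed exactly once. There is therefore no search range to choose and no
Cauchy tail bound to prove.

\textbf{Separating the crossings.} The original anti-concentration bound
writes the gap between two crossings as a ratio of quadratic forms. It treats
the numerator with two lemmas on $\chi^2$ variables, treats the denominator
with a moment bound, and optimizes a threshold between them. We observe that
orthogonal weight vectors give independent uniform crossing times, and that
correlation multiplies probabilities by at most a constant. A comparison of
two Gaussian densities proves this.

\textbf{Reading off the network.} The original sign recovery selects new query
points with a linear program, evaluates the function $2h$ times, and proves
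that a $2h\times2h$ system is nonsingular. We write the function directly in
terms of gradients already seen. Here we use the idea of \citet{daniely2023}
that the orientations of the units can be absorbed into a linear term. On the
half circle, this follows from the same identity that justifies the search.

\textbf{Conclusion.} The whole proof is in Section~\ref{sec:algo}, and it
quotes no earlier result. The algorithm has one parameter, the depth of the
search, and it never asks for a function value. Is the factor $\log h$
necessary when the separation is constant? We leave this question open.

\section{Problem statement: exact recovery from gradient queries}
\label{sec:model}

Write $\relu(s)=\max(s,0)$. The unknown function $f:\R^d\to\R$ has the form
\begin{equation}\label{eq:model}
    f(y)=\sum_{i=1}^h w_i\relu\bigl(\ip{A_i}{y}\bigr),
\end{equation}
where the width $h$ is known and counts only units with $w_i\neq0$. A query at
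$y$ returns $\nabla f(y)$, and arithmetic is exact. The assumptions are those
of \citet{milli2019}:
\begin{enumerate}[noitemsep]
    \item $\|A_i\|_2=1$ for every $i$. \label{as:unit}
    \item $|\ip{A_i}{A_j}|\le1-c$ for all $i\neq j$, where $c\in(0,1]$.
          \label{as:sep}
    \item $A_1,\dots,A_h$ are linearly independent. \label{as:indep}
\end{enumerate}

\begin{mainthm}
Let $f$ satisfy these assumptions, let $\delta\in(0,1)$, and put
$k=\bigl\lceil\log_2\frac{2h^2}{c\delta}\bigr\rceil$. Then
Algorithm~\ref{algo} makes at most $hk+2$ queries. With probability at least
$1-\delta$ it returns a function $\hat f$ equal to $f$ on all of $\R^d$.
Otherwise it reports failure.
\end{mainthm}

With $c$ treated as a constant, as it is in~\citep{milli2019}, the number of
queries is $O(h\log\frac h\delta)$. That paper displays its non-collinearity
assumption without the absolute value, but uses the absolute value in its
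proof (Lemma~2 there). Appendix~\ref{app:sep} shows that no algorithm can
dispense with either the absolute value or the dependence on $c$.

\section{Algorithm}\label{sec:algo}

We begin with the identity behind the algorithm. Let
$H_i=\{y:\ip{A_i}{y}=0\}$ be the hyperplane of unit $i$. Fix a base point $u$
on none of these hyperplanes, and set
\[
    Z_i=-\sgn\bigl(\ip{A_i}{u}\bigr)\,w_iA_i .
\]
Off the hyperplanes, $\nabla f(y)$ is the sum of $w_iA_i$ over the
\emph{active} units, those with $\ip{A_i}{y}>0$. Crossing $H_i$ away from $u$
removes this term if unit $i$ is active at $u$, and adds it otherwise. In both
cases the change is $Z_i$. Thus, for every $y$ off the hyperplanes,
\begin{equation}\label{eq:key}
    \nabla f(y)=\nabla f(u)+\sum_{i\,:\,H_i\text{ separates }y\text{ from }u}Z_i .
\end{equation}

The algorithm has two steps, and both rely on \eqref{eq:key}.
\begin{enumerate}
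    \item Find the vectors $Z_i$ by bisecting the half circle
    $x(t)=u\cos t+v\sin t$, $0\le t\le\pi$. The search is guided by the
    \emph{jump} of the gradient over an interval,
    \[
        J([a,b])=\nabla f(x(b))-\nabla f(x(a)).
    \]
    \item Turn each vector $z$ found in this way into the function
    \[
        \phi_z(y)=
        \begin{cases}
            \ip{z}{y} & \text{if } \ip{z}{y}\ip{z}{u}<0,\\
            0 & \text{otherwise.}
        \end{cases}
    \]
    This is a single ReLU unit. It equals $\relu(\ip{z}{y})$ if $\ip{z}{u}<0$,
    and $-\relu(-\ip{z}{y})$ if $\ip{z}{u}>0$.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
Draw $u,v\sim\N(0,I_d)$ independently\;
$L\gets\{[0,\pi]\}$\;
\For{$r=1,\dots,k$}{
    Replace each interval in $L$ by its two halves\;
    Delete from $L$ every interval $I$ with $J(I)=0$\;
}
\lIf{$|L|<h$}{\KwRet Failure}
\KwRet $\hat f(y)=\ip{\nabla f(u)}{y}+\sum_{I\in L}\phi_{J(I)}(y)$\;
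\caption{Reconstruction on a half circle}
\label{algo}
\end{algorithm}

Each of the $2^k+1$ possible query points $x(m\pi/2^k)$ is a standard Gaussian
vector. With probability one, then, none of them lies on any $H_i$. We assume
this throughout.

\subsection{Step one: isolating the jumps}

The function
\[
    \ip{A_i}{x(t)}=\ip{A_i}{u}\cos t+\ip{A_i}{v}\sin t
\]
is a sinusoid that does not vanish at $0$. It has exactly one zero $t_i$ in
$(0,\pi)$, and it changes sign there. We call $t_i$ the \emph{crossing time}
of unit $i$. Divide $[0,\pi]$ into $2^k$ equal intervals, which we call
\emph{bins}.

\begin{lem}\label{lem:search}
Algorithm~\ref{algo} makes at most $hk+2$ queries. If the crossing times lie
in $h$ different bins, then the jumps of the final intervals in $L$ are
$Z_1,\dots,Z_h$ in some order. Otherwise the algorithm reports failure.
\end{lem}

\begin{proof}
The hyperplane $H_i$ separates $x(t)$ from $u$ exactly when $t_i<t$. So
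\eqref{eq:key} gives
\[
    J(I)=\sum_{i\,:\,t_i\in I}Z_i
\]
for every interval $I$ that the algorithm examines. The $Z_i$ are linearly
independent, so an interval is deleted if and only if it contains no crossing
time. Hence each round starts with at most $h$ intervals and queries at most
$h$ midpoints. The points $\pm u$ account for two more queries. At the end,
$L$ is the set of bins that contain a crossing time. If two crossing times
share a bin, then $|L|<h$. If not, then $|L|=h$ and the bin containing $t_i$
has jump $Z_i$.
\end{proof}

The next lemma bounds the chance of a shared bin by reducing to the birthday
problem.

\begin{lem}\label{lem:birthday}
For $i\neq j$, the probability that $t_i$ and $t_j$ share a bin is at most
$\frac4c\,2^{-k}$.
\end{lem}

\begin{proof}
Let $P_i=(\ip{A_i}{u},\ip{A_i}{v})\in\R^2$, so that $t_i$ is the angle of the
line perpendicular to $P_i$. If $(P_i,P_j)$ had law $\N(0,2I_4)$, then $P_i$
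and $P_j$ would be independent and rotation invariant. The times $t_i,t_j$
would be independent and uniform, and would share a bin with probability
$2^{-k}$.

In fact $(P_i,P_j)$ is a centered Gaussian vector with covariance
\[
    \Sigma=\begin{bmatrix}I_2&\rho I_2\\ \rho I_2&I_2\end{bmatrix},
    \qquad \rho=\ip{A_i}{A_j}.
\]
The eigenvalues of $\Sigma$ are $1+\rho$ and $1-\rho$, each twice. They are at
most $2$, and $\sqrt{\det\Sigma}=1-\rho^2\ge c$. The density of $(P_i,P_j)$ at
any $\xi\in\R^4$ is therefore
\begin{equation}\label{eq:density}
    \frac{e^{-\xi^\top\Sigma^{-1}\xi/2}}{(2\pi)^2\sqrt{\det\Sigma}}
    \;\le\;\frac4c\cdot\frac{e^{-\|\xi\|_2^2/4}}{(4\pi)^2}.
\end{equation}
The right side is $4/c$ times the density of $\N(0,2I_4)$. Integrating over
the event of a shared bin proves the claim.
\end{proof}

\subsection{Step two: writing down the network}

Once the jumps are known, \eqref{eq:key} also gives the function.

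\begin{lem}\label{lem:formula}
For every $y\in\R^d$, we have
$f(y)=\ip{\nabla f(u)}{y}+\sum_{i=1}^h\phi_{Z_i}(y)$.
\end{lem}

\begin{proof}
Both sides are continuous, so we may take $y$ off the hyperplanes. There
$f(y)=\ip{\nabla f(y)}{y}$, by \eqref{eq:model}. Since $Z_i$ is a nonzero
multiple of $A_i$, the hyperplane $H_i$ separates $y$ from $u$ exactly when
$\ip{Z_i}{y}\ip{Z_i}{u}<0$. Now take the inner product of \eqref{eq:key}
with~$y$.
\end{proof}

The three lemmas give the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:search} bounds the number of queries. By
Lemmas~\ref{lem:search} and~\ref{lem:formula}, the algorithm returns
$\hat f=f$ unless two crossing times share a bin, in which case it reports
failure. By Lemma~\ref{lem:birthday}, that happens with probability at most
\[
    \binom h2\cdot\frac4c\,2^{-k}\le\frac{2h^2}{c\,2^k}\le\delta. \qedhere
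\]
\end{proof}

\textbf{Recovering the original weights.} The output has $h$ ReLU units and a
linear term. It can be put in the form \eqref{eq:model} without more queries.
Indeed, $-\nabla f(u)$ is the sum of $Z_i$ over the units active at $u$. Its
unique expansion in the independent vectors $Z_i$ thus reveals each
$\sigma_i=\sgn\ip{A_i}{u}$. Then $A_i$ is whichever of $\pm Z_i/\|Z_i\|_2$ has
inner product of sign $\sigma_i$ with $u$, and $w_i=-\sigma_i\ip{Z_i}{A_i}$.

\textbf{Unknown separation.} A learner who does not know $c$ can run the loop
until $|L|=h$. By the same proof, this variant almost surely returns $f$. For
every $\delta$, it stops within the query bound of Theorem~\ref{thm:main} with
probability at least $1-\delta$.

\section{Related work}

Theorem~\ref{thm:main} is due to \citet{milli2019}. So is the plan of
bisecting a random path and reading weight vectors from differences of
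gradients, which they relate to the work of \citet{baum1991} on threshold
networks. Inequality \eqref{eq:density} also shortens the analysis of their
own search. Their line $u+sv$ meets $H_i$ at $s=\tan t_i$. If two such values
are within $\epsilon$, then $t_i$ and $t_j$ are within $\epsilon$ modulo
$\pi$. By \eqref{eq:density}, this has probability at most
$8\epsilon/(\pi c)$, in place of their bound $3^{4/3}(\epsilon/c)^{2/3}$.

The closest simplification we know of is that of \citet{daniely2023}, who
reconstruct networks with biases from membership queries. They determine the
sign of each output weight by a local convexity test, and they correct wrong
orientations with an affine term. Lemma~\ref{lem:formula} is a form of their
idea in which the test is unnecessary and the correction is $\nabla f(u)$.
Their theorem assumes that the crossings on a coordinate axis are bounded and
well spaced. Combining their idea with the proof in~\citep{milli2019} would
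therefore shorten the sign recovery, but would leave the four probabilistic
lemmas of that proof in place. Lemma~\ref{lem:birthday} replaces all four.

\citet{chen2021} use random lines to learn arbitrary two-layer ReLU networks
approximately, with polynomially many membership queries. They also explain
why bisection can miss units when the weight vectors are dependent. Searching
along lines for changes of slope likewise underlies the extraction attacks of
\citet{jagielski2020}, \citet{rolnick2020}, and \citet{carlini2020}.

Our tools are classical. The path $u\cos t+v\sin t$ is familiar from the
Maurey--Pisier proof of Gaussian concentration~\citep{pisier1986}. The uniform
direction of a planar Gaussian vector is the basis of hyperplane
rounding~\citep{goemans1995}. The relation $f(y)=\ip{\nabla f(y)}{y}$ is
Euler's identity for homogeneous functions.

\appendix

\section{Necessity of the separation assumption}\label{app:sep}

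This appendix is not used in the proof of Theorem~\ref{thm:main}. It justifies
our reading of Assumption~\ref{as:sep}. The number of queries must grow with
$\log(1/c)$, and a one-sided bound on the inner products gives no bound on the
number of queries.

\begin{prop}
For each $\eta\in(0,1]$ there is a family of networks with $d=h=4$ that
satisfy Assumptions~\ref{as:unit}--\ref{as:indep} with $c=10^{-5}\eta^2$ and
have $\ip{A_i}{A_j}\le\frac12$ for $i\ne j$, for which the following holds. If
an algorithm recovers every member with probability at least $\frac12$ from
$Q$ queries, each returning both value and gradient, then
$Q\ge\log_4(1/\eta)-1$.
\end{prop}

\begin{proof}
For $r\in[0,1]^4$, put
\[
    p=100e_1+r,\qquad p'=p+\eta e_3,\qquad q=100e_2-r,\qquad q'=q+\eta e_4,
\]
and let
\[
    f_r(y)=\relu(\ip{p}{y})-\relu(-\ip{p'}{y})
          +\relu(\ip{q}{y})-\relu(-\ip{q'}{y}).
\]
The $A_i$ are the normalizations of $p,-p',q,-q'$. Their span contains $e_3$
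and $e_4$, and the first two coordinates of $p$ and $q$ form a nonsingular
matrix, so they are independent. They lie within $2^\circ$ of
$e_1,-e_1,e_2,-e_2$, respectively. This gives the one-sided bound, and it
gives Assumption~\ref{as:sep} except for the two nearly opposite pairs. The
sine of the angle between $p$ and $p'$ is
$\eta\operatorname{dist}(e_3,\R p)/\|p'\|_2\ge\eta/206$, and the same bound
holds for $q$ and $q'$. Since $1-|\cos\theta|\ge\frac12\sin^2\theta$, these
pairs satisfy Assumption~\ref{as:sep} too.

Draw $r$ uniformly. Call a point $y\ne0$ \emph{exceptional} if
$\ip{p}{y}\ip{p'}{y}\le0$ or $\ip{q}{y}\ip{q'}{y}\le0$. For fixed $y$, the
first event has probability at most $\eta$. Indeed, if $y_3\neq0$, then given
the other coordinates of $r$ it confines $r_3$ to an interval of length
$\eta$. If $y_3=0$, it is the null event $\ip{p}{y}=0$. The second event is
bounded in the same way, so $y$ is exceptional with probability at most
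$2\eta$.

At any other nonzero point, the gradient is one of $p+q$, $p'+q$, $p+q'$,
$p'+q'$. These four vectors do not depend on $r$, and the gradient determines
the value. A query at $0$ reveals nothing either: the value is $0$, and the
convention of~\citep{milli2019} assigns the gradient $p+p'+q+q'$, which does
not depend on $r$.

Fix the algorithm's random choices and follow only these answers. This gives a
decision tree, independent of $r$, with at most $4^Q$ query points and at most
$4^Q$ outputs. Each output equals $f_r$ for only finitely many $r$, because
$p$ is, up to sign, one of the four gradient jumps of $f_r$. Apart from a null
event, success therefore requires some query point of the tree to be
exceptional. Averaging over the algorithm's choices gives
$\frac12\le2\eta\,4^Q$, as claimed.
\end{proof}

\end{document}
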